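# A short proof of the limit theorem for the kernel gradual change statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Nicolae (2021) base their inference for gradual changes on the limiting distribution of a kernel CUSUM statistic before and after the change point. We prove both limits with one argument, which replaces the observations by Gaussian vectors one at a time inside a smoothed version of the statistic. The proof needs no central limit theorem, tightness argument or finite-dimensional truncation, and it removes one assumption. It also constructs the Gaussian process in the post-change limit. An example shows that the process used in the original proof cannot play this role.

## 1 Introduction

When the distribution of a sequence starts to drift at an unknown time, one wants to test for the drift and to estimate its onset. Nie and Nicolae (2021), hereafter NN, do both with a single kernel statistic $\widehat{\mathcal D}_T(u)$. Their main result, Theorem 4.4, describes its fluctuations. Before the change they have order $T^{-1}$, and the limit is the maximum of a chi-square process. After the change they have order $T^{-1/2}$, and the limit is the maximum of a Gaussian process.

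The established route to such results first proves weak convergence of the whole partial sum process in an infinite-dimensional space. This requires finite-dimensional limits, control of oscillations in time, and control of the discarded coordinates. After the change it also requires a bias estimate and a delta method for the maximum.

The theorem, however, concerns one real random variable. We compare that variable directly with its Gaussian counterpart by Lindeberg's method, in the form Chatterjee (2005) used for maxima. A power series inequality for $\cosh\|x\|$ makes the comparison independent of the dimension. What remains is a deterministic limit along one Gaussian path.

## 2 Problem Statement

We use the setting of NN. The observations $Y_{1,T},\dots,Y_{T,T}$ are independent elements of a metric space $\mathcal Y$, with $Y_{t,T}\sim P_{t/T}$, and $w\mapsto P_w$ is weakly continuous on $[0,1]$. The change point is
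$$\rho^*=\sup\{u: P_w=P_0\text{ for all }w\le u\}\in(0,1].$$
By continuity, $P_{\rho^*}=P_0$.

**Features.** Let $k$ be a positive semidefinite kernel. For independent $Y,Y'\sim P_0$, put
$$k_0(y,y')=k(y,y')-\mathbb Ek(y,Y)-\mathbb Ek(y',Y)+\mathbb Ek(Y,Y').$$
As in NN, $k_0(y,y')=\sum_j\lambda_j\psi_j(y)\psi_j(y')$ with $\psi_j$ orthonormal in $L^2(P_0)$. The feature map $\phi=(\lambda_j^{1/2}\psi_j)_{j\ge1}$ takes values in $\mathcal H=\ell^2$ and satisfies $\langle\phi(y),\phi(y')\rangle=k_0(y,y')$.

Let $\mu(w)$ and $\Sigma(w)$ be the mean and covariance operator of $\phi$ under $P_w$. Since $\|\mu(0)\|^2=\mathbb Ek_0(Y,Y')=0$,
$$\mu(w)=0,\qquad \Sigma(w)=\operatorname{diag}(\lambda_1,\lambda_2,\dots)\qquad\text{for }w\le\rho^*.\tag{1}$$

**Statistic.** Fix $u\in(0,1]$. Write $X_t=\phi(Y_{t,T})$ and $S_l=X_1+\dots+X_l$. With $l=\lceil vT\rceil$ and $r=\lceil uT\rceil$, define
$$\widehat{\mathcal D}_T(u)=\sup_{v\in[0,u]}\widehat{\mathcal K}_T(u,v),\qquad 
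\widehat{\mathcal K}_T(u,v)=\frac{v^2(u-v)^2}{u^2}\Big\|\frac{S_l}{l}-\frac{S_r-S_l}{r-l}\Big\|^2,\tag{2}$$
where $\widehat{\mathcal K}_T=0$ if $l\in\{0,r\}$. This is Equation (6) of NN written with features. They also use the CUSUM form
$$\widehat{\mathcal K}_T(u,v)=T^{-2}\|S_l-(v/u)S_r\|^2.\tag{3}$$
The two forms differ by rounding, and our proof covers both. The population version is
$$\mathcal D(u)=\max_{v\in[0,u]}\|\Delta(v)\|^2,\qquad \Delta(v)=\int_0^v\mu(w)\,dw-\frac vu\int_0^u\mu(w)\,dw .$$
The task is to find the limiting law of $\widehat{\mathcal D}_T(u)-\mathcal D(u)$.

**Notations.** We write $\xrightarrow{w}$ for weak convergence as $T\to\infty$, and $e_j$ for the standard basis of $\mathcal H$. The constant $C$ may change from line to line but never depends on $t$, $T$ or $w$.

## 3 Methodology

**Existing argument.** Before the change, NN quote an invariance principle in Hilbert space from Tewes (2017). After the change, they expand the square in (3) and apply a martingale invariance principle (Brown, 1971) to each coordinate of the noise. They then bound the bias by summing coordinatewise Riemann errors.

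**Proposed argument.** We work with the square root of the statistic, which fluctuates on the same scale in both regimes. Put $n=\lfloor uT\rfloor$. For $x\in\mathcal H^n$, let
$$N(x)=\max_{0\le l\le n}\|\xi_l(x)\|,\qquad \xi_l(x)=\frac1{\sqrt T}\Big(\sum_{t\le l}x_t-\frac ln\sum_{t\le n}x_t\Big).\tag{4}$$
Up to rounding, $(T\widehat{\mathcal D}_T(u))^{1/2}$ equals $N(X_1,\dots,X_n)$.

We replace each $X_t$ by a rescaled increment of $\sqrt T\int_0^v\mu+\boldsymbol W(v)$, where
$$\boldsymbol W(v)=\sum_j\int_0^v\Sigma(w)^{1/2}e_j\,dW_j(w)\tag{5}$$
and the $W_j$ are independent standard Wiener processes, independent of the data. We do not center the $X_t$, so the same replacement handles the noise and the bias.

We use the standard properties of the Wiener integral (5). If $\Sigma$ is continuous and $\int_0^u\operatorname{tr}\Sigma<\infty$, then $\boldsymbol W$ is a centered Gaussian process in $\mathcal H$ with continuous paths and independent increments. Its increment over $[a,b]$ has covariance $\int_a^b\Sigma$ (Da Prato and Zabczyk, 2014, Chapter 4). This fact serves only to construct the limit.

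## 4 Theory

The following are the assumptions of NN.

**Assumption 1.** There is a constant $M$ with $k(Y_{t,T},Y_{t,T})\le M^2$ a.s. for all $t,T$.

*Remark* 4.1. For large $T$ we have $Y_{1,T}\sim P_0$, so the same bound holds under $P_0$. Applying $|k(y,y')|^2\le k(y,y)k(y',y')$ to the four terms of $k_0$ gives $\|X_t\|\le2M$ a.s.

**Assumption 2** (Local stationarity). For each $w\in[0,1]$ there is a strictly stationary sequence $\{Y_t(w)\}$ with
$$\|Y_{t,T}-Y_t(w)\|_{\mathcal Y}\le(|t/T-w|+1/T)\,U_{t,T}(w)\quad\text{a.s.},$$
where $\mathbb EU_{t,T}^\gamma(w)\le c_0$ for constants $c_0,\gamma>0$.

**Assumption 3.** (i) $\phi$ is Lipschitz. (ii) $\gamma\ge2$. (iii) $\sum_j\sup_w\mu_j'(w)<\infty$.

*Remark* 4.2. We never use (iii), and in (ii) we need only $\gamma\ge1$. NN define $\mu(w)$ as $\mathbb E\phi(Y_t(w))$. This agrees with our definition because $Y_t(w)\sim P_w$ (Section A.4).

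**The limit process.** For $v\in[0,u]$, put
$$B(v)=\boldsymbol W(v)-\frac vu\boldsymbol W(u),\qquad \Gamma(v)=2\langle\Delta(v),B(v)\rangle .$$
Let $A=\{v\in[0,u]:\|\Delta(v)\|^2=\mathcal D(u)\}$. This set is deterministic, compact and nonempty. Define $G(\cdot,u)$ to equal $\Gamma$ on $A$, to be affine across each gap of $A$, and to be constant on $[0,\min A]$ and on $[\max A,u]$.

**Theorem 4.3** (Theorem 4.4 of NN, with $G$ made explicit). *Let Assumption 1 hold.*

*(1) If $u\in(0,\rho^*]$, then*
$$T[\widehat{\mathcal D}_T(u)-\mathcal D(u)]\xrightarrow{w}\max_{v\in[0,u]}\sum_{j}\lambda_j\Big[W_j(v)-\frac vuW_j(u)\Big]^2 .$$

*(2) If $u\in(\rho^*,1]$ and Assumptions 2 and 3 also hold, then $G(\cdot,u)$ is a sample continuous centered Gaussian process, and*
$$\sqrt T[\widehat{\mathcal D}_T(u)-\mathcal D(u)]\xrightarrow{w}\max_{v\in A}\Gamma(v)=\max_{v\in[0,u]}G(v,u).$$

The proof is in Appendix A.

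*Remark* 4.4. The statement in NN leaves $G$ unspecified, and Theorem 4.3 proves that statement. Their proof, at Equation (36), takes $G$ to be the pointwise limit of $\sqrt T(\widehat{\mathcal K}_T(u,v)-\|\Delta(v)\|^2)$ on all of $[0,u]$. With that choice the conclusion can fail.

To see this, take $u=1$, $k(y,y')=yy'$ and $Y_{t,T}=3(t/T-1/2)_+^2+\varepsilon_t$, where the $\varepsilon_t$ are independent uniform signs. Assumptions 1–3 hold, $B$ is a standard Brownian bridge, and the process in their (36) is $\Gamma$. Here $\Delta(v)=(v-1/2)_+^3-v/8$, so $A=\{v_0\}$ with $v_0=1/2+24^{-1/2}$. The limit is therefore $2\Delta(v_0)B(v_0)$, which is negative with probability $1/2$. In contrast, $\max_{[0,1]}\Gamma\ge\Gamma(0)=0$.

## 5 Related Work

**Difference with Nie and Nicolae (2021).** The statistic and the theorem are theirs. Lemma 1 below replaces both invariance principles that they quote, and Lemma 2 replaces their bias estimates (27)–(35). We do not need the coordinates of $\boldsymbol W$ to be independent, which can fail after the change. We also supply the passage from $\widehat{\mathcal K}_T$ to its maximum.

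**Invariance principles.** Sharipov et al. (2016) and Kirch et al. (2026) derive limits of functional CUSUM statistics from convergence of the partial sum process. Invariance principles for locally stationary data are given by van Delft (2026) in metric spaces and by Heinrichs and Rodríguez (2026) in Banach spaces. The latter proof combines blocking, finite-rank approximation and a maximal inequality. Bücher and Decker (2026) approximate maxima of CUSUM norms after a finite-dimensional projection. These works allow serial dependence, which neither NN nor we consider.

**Maxima under an alternative.** Limits that involve only the maximizers of the signal go back to Raghavachari (1973); see Dette et al. (2020) for functional data. The usual modern derivation combines an invariance principle with the directional delta method (Shapiro, 1991; Cárcamo et al., 2020). Step 2 of our proof computes the same classical directional derivative of the maximum. We need it only along a fixed continuous path.

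**Lindeberg's method.** The replacement argument is due to Lindeberg (1922). The closest predecessor of Lemma 1 is Chatterjee (2005, Theorem 1.4 and Corollary 1.5). He combines replacement with a log-sum-exp maximum and obtains the exponent $1/6$ for the maximum of a scalar random walk. Chernozhukov et al. (2013) use this smoothing for high-dimensional maxima. The use of $\cosh\|x\|$ as a smooth exponential of a norm comes from martingale inequalities (Pinelis, 1994). Our contribution is to combine these devices into one proof of both parts of Theorem 4.3.

## 6 Discussion

Both parts of the theorem follow from one fact: $\sqrt T\,[\widehat{\mathcal D}_T(u)^{1/2}-\mathcal D(u)^{1/2}]$ converges in law. The two rates appear on squaring, according to whether $\mathcal D(u)$ vanishes. The proof allows any set of maximizers, as well as kernels that fail to detect the change. Like the original theorem, it treats one $u$ at a time. The localization results of NN use the process discussed in Remark 4.4, and we have not re-examined them.

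## References

Brown, B. M. (1971). Martingale central limit theorems. *Ann. Math. Statist.* 42, 59–66.

Bücher, A. and Decker, C. (2026). Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077.

Cárcamo, J., Cuevas, A. and Rodríguez, L.-A. (2020). Directional differentiability for supremum-type functionals: statistical applications. *Bernoulli* 26. arXiv:1902.01136.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41. arXiv:1212.6906.

Da Prato, G. and Zabczyk, J. (2014). *Stochastic Equations in Infinite Dimensions*, 2nd ed. Cambridge University Press.

Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* 48. arXiv:1710.07781.

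Heinrichs, F. and Rodríguez, L.-A. (2026). A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791.

Kirch, C., Ranošová, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15, 211–225.

Nie, L. and Nicolae, D. (2021). A nonparametric method for gradual change problems with statistical guarantees. *Advances in Neural Information Processing Systems* 34.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Raghavachari, M. (1973). Limiting distributions of Kolmogorov–Smirnov type statistics under the alternative. *Ann. Statist.* 1, 67–73.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30, 169–186.

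Sharipov, O., Tewes, J. and Wendler, M. (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. *Canad. J. Statist.* 44. arXiv:1412.0446.

Tewes, J. (2017). Theorem 16, as cited in Appendix C.3 of Nie and Nicolae (2021).

van Delft, A. (2026). Characterizing metric-space-valued processes: separating classes and weak invariance principles for measure-theoretic inference. arXiv:2606.13084.

## A Technical Proofs

**Notations.** Take $T$ large enough that $n=\lfloor uT\rfloor\ge1$, and put $\delta=\mathcal D(u)^{1/2}$. For $v\le u$ and $1\le t\le n$, define
$$V(v)=\sqrt T\int_0^v\mu(w)\,dw+\boldsymbol W(v),\qquad Z_t=\sqrt T\,\big[V(t/T)-V((t-1)/T)\big].\tag{6}$$
The $Z_t$ are independent Gaussian vectors. The mean and covariance of $Z_t$ are the averages of $\mu$ and $\Sigma$ over $I_t=[(t-1)/T,t/T]$. We write $X=(X_1,\dots,X_n)$ and $Z=(Z_1,\dots,Z_n)$.

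### A.1 Technical Lemmas

**Lemma 1** (Replacement). *Let $n\le T$, and let $X_1,\dots,X_n,Z_1,\dots,Z_n$ be any independent random vectors in $\mathcal H$. Suppose that for every $t$ and every self-adjoint operator $Q$ with $\|Q\|\le1$,*
$$\|\mathbb EX_t-\mathbb EZ_t\|\le\frac cT,\quad |\mathbb E\langle QX_t,X_t\rangle-\mathbb E\langle QZ_t,Z_t\rangle|\le\frac cT,\quad \mathbb E\|X_t\|^3+\mathbb E\|Z_t\|^3\le c.\tag{7}$$
*Then for every $g\in C^3(\mathbb R)$ with $|g'|,|g''|,|g'''|\le1$,*
$$|\mathbb Eg(N(X))-\mathbb Eg(N(Z))|\le(2\log(2T)+5c)\,T^{-1/6}.$$

**Lemma 2** (Moments). *Under the hypotheses of either part of Theorem 4.3, $\mu$ and $\Sigma$ are continuous on $[0,u]$ and satisfy $\|\mu\|^2+\operatorname{tr}\Sigma\le4M^2$. The vectors $X_t=\phi(Y_{t,T})$ and $Z_t$ of (6) satisfy (7) with $c$ independent of $T$.*

### A.2 Proof of Theorem 4.3

**Step 1: rounding.** We claim that, almost surely,
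$$(T\widehat{\mathcal D}_T(u))^{1/2}=N(X)+o(1),\qquad N(Z)=\max_{v\in[0,u]}\|\sqrt T\Delta(v)+B(v)\|+o(1).\tag{8}$$

First, $T\widehat{\mathcal K}_T(u,v)^{1/2}$ is within $8M$ of $\|S_l-(l/r)S_r\|$. For (3), this follows from $|v/u-l/r|\le1/r$. For (2), it follows on replacing $(a,b)=(vT,uT)$ by $(l,r)$ in the weight $a(b-a)/b$. Both partial derivatives of the weight lie in $[-1,1]$ for $0\le a\le b$, and the norm it multiplies is at most $4M$.

If $r=n$, the first claim follows. Otherwise $r=n+1$. Then the term $l=r$ vanishes, and replacing $S_r/r$ by $S_n/n$ changes each other term by at most $(l/r)\|X_r-S_n/n\|\le4M$.

For the second claim, compare
$$\xi_l(Z)=V(l/T)-\frac lnV(n/T)\qquad\text{with}\qquad \sqrt T\Delta(v)+B(v)=V(v)-\frac vuV(u)$$
at $l=\lfloor vT\rfloor$. The arguments and coefficients differ by $O(1/T)$, uniformly in $v$. The drift terms thus differ by $O(T^{-1/2})$, since $\mu$ is bounded. The noise terms differ by $o(1)$, since $\boldsymbol W$ is uniformly continuous.

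**Step 2: the Gaussian limit.** Fix a continuous path of $B$, and put $h_s(v)=\|s\Delta(v)+B(v)\|-s\delta$. We claim that, as $s\to\infty$,
$$\max_{[0,u]}h_s\longrightarrow R:=\begin{cases}\max_{[0,u]}\|B\|,&\delta=0,\\[2pt] \max_A\Gamma/(2\delta),&\delta>0.\end{cases}\tag{9}$$
If $\delta=0$, then $\Delta\equiv0$ and $h_s=\|B\|$.

If $\delta>0$, then $h_s(v)$ is nonincreasing in $s$, because $\|\Delta(v)\|\le\delta$. Its limit is $-\infty$ off $A$ and $\langle\Delta(v),B(v)\rangle/\delta$ on $A$. Hence $\max h_s$ decreases to some $m\ge R$. The sets $\{h_s\ge m\}$ are nonempty, compact and nested, so they share a point. That point lies in $A$ and shows that $R\ge m$. This proves (9).

**Step 3: back to the data.** By (8) and (9), $N(Z)-\sqrt T\delta\to R$ almost surely. By Lemma 2, we may apply Lemma 1 to $g(\cdot-\sqrt T\delta)$ for any bounded $g\in C^3$ with $|g'|,|g''|,|g'''|\le1$. Such functions determine weak convergence on $\mathbb R$. Hence $N(X)-\sqrt T\delta\xrightarrow{w}R$, and (8) gives
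$$R_T:=(T\widehat{\mathcal D}_T(u))^{1/2}-\sqrt T\delta\xrightarrow{w}R .$$

If $u\le\rho^*$, Equation (1) gives $\delta=0$ and $\boldsymbol W=(\lambda_j^{1/2}W_j)_{j\ge1}$. Thus $T[\widehat{\mathcal D}_T(u)-\mathcal D(u)]=R_T^2\xrightarrow{w}\max\|B\|^2$, which is the first part of the theorem.

If $u>\rho^*$, then
$$\sqrt T[\widehat{\mathcal D}_T(u)-\mathcal D(u)]=2\delta R_T+R_T^2/\sqrt T\xrightarrow{w}2\delta R=\max_A\Gamma .$$
The last equality also holds when $\delta=0$, since then $\Gamma\equiv0$.

**Step 4: the process $G$.** The process $\Gamma$ is continuous, centered and Gaussian. Each $G(v,u)$ is a deterministic convex combination of at most two values of $\Gamma$ on $A$. So $G(\cdot,u)$ is centered Gaussian, and its maximum is $\max_A\Gamma$.

Since $G$ is affine on the closure of each component of $[0,u]\setminus A$, one-sided continuity needs checking only at a point $v\in A$ approached from that side by points $a\in A$. Between $v$ and $a$, the values of $G$ lie between the minimum and maximum of $\Gamma$ on that interval. Both tend to $\Gamma(v)$ as $a\to v$. $\square$

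### A.3 Proof of Lemma 1

**Smoothing.** Put $\beta=T^{1/6}$ and
$$J(x)=\sum_{l=0}^n\cosh(\beta\|\xi_l(x)\|),\qquad F(x)=\beta^{-1}\log J(x).$$
Since $e^a/2\le\cosh a\le e^a$ for $a\ge0$,
$$|F-N|\le\beta^{-1}\log(2T).\tag{10}$$

The function $\cosh\|y\|=\sum_m\|y\|^{2m}/(2m)!$ is an entire function of $\|y\|^2$ with nonnegative coefficients. In particular, it is smooth on $\mathcal H$. The coefficients of the polynomial $s\mapsto\|y+sz\|^2$ are bounded in absolute value by those of $(\|y\|+s\|z\|)^2$. So the Taylor coefficients of $\cosh\|y+sz\|$ are bounded in absolute value by those of $\cosh(\|y\|+s\|z\|)$. As $\sinh\le\cosh$,
$$\Big|\frac{d^j}{ds^j}\cosh\|y+sz\|\Big|_{s=0}\le\|z\|^j\cosh\|y\|.\tag{11}$$

Fix $t$ and $h\in\mathcal H$, and put $\eta=\|h\|/\sqrt T$. Let primes denote derivatives along $x_t\mapsto x_t+sh$. By (4), each $\xi_l$ moves linearly with speed at most $\eta$. So (11) gives $|J^{(j)}|\le(\beta\eta)^jJ$ at every point. Now
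$$\beta F'=\frac{J'}J,\qquad \beta F''=\frac{J''}J-\Big(\frac{J'}J\Big)^2,\qquad \beta F'''=\frac{J'''}J-3\frac{J'J''}{J^2}+2\Big(\frac{J'}J\Big)^3 .$$
Hence $|F'|\le\eta$, $|F''|\le2\beta\eta^2$ and $|F'''|\le6\beta^2\eta^3$. Since $\beta\ge1$, the chain rule shows that $f=g\circ F$ satisfies
$$|f'|\le\eta,\qquad|f''|\le3\beta\eta^2,\qquad|f'''|\le13\beta^2\eta^3.\tag{12}$$

**Replacement.** Let $f_t(h)=f(X_1,\dots,X_{t-1},h,Z_{t+1},\dots,Z_n)$. This random function is independent of $(X_t,Z_t)$, and
$$f(X)-f(Z)=\sum_{t=1}^n[f_t(X_t)-f_t(Z_t)].$$
By Taylor's theorem and (12),
$$|f_t(h)-f_t(0)-\langle a_t,h\rangle-\langle Q_th,h\rangle|\le\tfrac{13}6\beta^2T^{-3/2}\|h\|^3,$$
where $\|a_t\|\le T^{-1/2}$ and $Q_t$ is self-adjoint with $\|Q_t\|\le\frac32\beta T^{-1}$. Conditioning on the variables that define $f_t$ and using (7),
$$|\mathbb Ef_t(X_t)-\mathbb Ef_t(Z_t)|\le c\big(T^{-3/2}+\tfrac32\beta T^{-2}+\tfrac{13}6\beta^2T^{-3/2}\big)\le5c\beta^2T^{-3/2}.$$
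Sum over $t\le n\le T$ and apply (10) to both $X$ and $Z$. The total error is at most $5c\beta^2T^{-1/2}+2\beta^{-1}\log(2T)$, which is the stated bound. $\square$

### A.4 Proof of Lemma 2

**When $u\le\rho^*$.** The functions $\mu$ and $\Sigma$ are constant on $[0,u]$, so $X_t$ and $Z_t$ have the same mean and covariance. Also $\operatorname{tr}\Sigma=\mathbb E\|X_1\|^2\le4M^2$.

**When $u>\rho^*$.** Put $X_t(w)=\phi(Y_t(w))$. Since $\phi$ is Lipschitz and $\gamma\ge1$, Assumption 2 gives
$$\mathbb E\|X_t-X_t(w)\|\le C(|t/T-w|+1/T).\tag{13}$$
Let $T\to\infty$ with $t/T\to w$. The law of $Y_t(w)$ does not depend on $t$, and its distance to $Y_{t,T}\sim P_{t/T}$ tends to zero in probability. Hence $Y_t(w)\sim P_w$. In the same limit, (13) and Remark 4.1 give $\|X_t(w)\|\le2M$ a.s. Therefore $\|\mu(w)\|^2+\operatorname{tr}\Sigma(w)\le4M^2$.

For $\|Q\|\le1$, the function $q(x)=\langle Qx,x\rangle$ is $4M$-Lipschitz on the ball of radius $2M$. So (13) yields
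$$\|\mathbb EX_t-\mu(w)\|+\big|\mathbb Eq(X_t)-q(\mu(w))-\operatorname{tr}Q\Sigma(w)\big|\le C(|t/T-w|+1/T),\tag{14}$$
uniformly in $Q$. Applying (14) at two points $w,w'$ and letting $t/T\to w$ shows that $\mu$ and $\Sigma$ are Lipschitz.

Now average (14) over $w\in I_t$. We have
$$\mathbb EZ_t=T\int_{I_t}\mu(w)\,dw,\qquad \mathbb Eq(Z_t)=q(\mathbb EZ_t)+T\int_{I_t}\operatorname{tr}Q\Sigma(w)\,dw,$$
and $q(\mu(w))=q(\mathbb EZ_t)+O(1/T)$ on $I_t$. The first two bounds in (7) follow.

**Third moments.** In both cases $\|X_t\|\le2M$ and $\mathbb E\|Z_t\|^2\le T\int_{I_t}(\|\mu\|^2+\operatorname{tr}\Sigma)\le4M^2$. Every real Gaussian variable $\zeta$, centered or not, satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. Applying Cauchy–Schwarz to each pair of coordinates gives $\mathbb E\|Z_t\|^4\le3(\mathbb E\|Z_t\|^2)^2\le48M^4$. This proves the last bound in (7). $\square$
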